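\documentclass[11pt,a4paper]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title[Sharp second order conditions for $4D$-VAR]{Sharp Second Order Optimality Conditions for Four-Dimensional Variational Data Assimilation with Pointwise Observations}
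\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study variational data assimilation ($4D$-VAR) for semilinear parabolic equations with observations at finitely many spatial points and an $L^2$ background term. The derivative of the nonlinearity is bounded below. If its second derivative is bounded and the spatial dimension is $d=2$ or $d=3$, we prove that positivity of the Hessian of the Lagrangian on the critical subspace is equivalent to quadratic growth in an $L^2$-neighborhood of a stationary point. The controls may be constrained to a ball of $L^\beta$, $2\le\beta<\infty$, or be unconstrained in $L^2$. More generally, let the second derivative grow with exponent $\mu<2\beta/d$ and let the data be $q$-integrable in time, where $2\le q\le\max\{2,2\beta/d\}$. For $d\ge2$ the equivalence holds if $d+\mu d/\beta+2/q\le4$. For all other exponents in this range we construct a stationary point with coercive Hessian that is not a local minimizer.
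\end{abstract}
\maketitle

\section{Introduction}

Four-dimensional variational data assimilation ($4D$-VAR), which goes back to Le Dimet and Talagrand~\cite{LT}, estimates the initial state of an evolution from measurements collected over a time window. It balances the misfit to the measurements against the distance to a background guess. For sensors at fixed points $x_1,\dots,x_M$ of a domain $\Omega\subset\R^d$, this leads to the problem
\begin{equation}\label{eq:P}\tag{P}
\min_{u\in\Uad} f(u):=\frac12\int_0^T\sum_{k=1}^M[y(x_k,t)-z_k(t)]^2\,dt+\frac12\|u-u_b\|_{B^{-1}}^2,
\end{equation}
subject to
\begin{equation}\label{eq:state}
\partial_ty+Ay+g(x,t,y)=0,\qquad y(0)=u.
\end{equation}
Here $A$ is an elliptic operator with Dirichlet conditions, and $\Uad$ is a ball of $L^\beta(\Omega)$ or the whole of $L^2(\Omega)$. The difficulty is that the background term controls only the $L^2$-norm of $u$, while the point values of $y$ may be singular at $t=0$.

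The closest earlier work is that of Castro, De los Reyes and Neitzel~\cite{CDN}. They consider a bounded monotone $g$ with bounded first and second derivatives and Lipschitz continuous $g''$. They constrain the controls in $L^\beta(\Omega)$ with $d<\beta<2d/(d-2)$, and they require $A\colon W_0^{1,\beta}(\Omega)\to W^{-1,\beta}(\Omega)$ to be an isomorphism. Using maximal parabolic regularity, they obtain existence and first order conditions for $d=2,3$. Their second order theorem is restricted to $d=2$. It states that coercivity of $f''(\bar u)$ in all directions implies quadratic growth in the $L^2$-norm on an $L^\beta$-neighborhood of a stationary point $\bar u$. The restriction reflects a real change in the problem: for $d=3$ the form $f''(\bar u)$ is in general unbounded with respect to the $L^2$-norm, even if $g=0$.

For stationary equations with pointwise tracking, necessary and sufficient second order conditions are known, see~\cite{AFO,OQS,OS}. Parabolic problems with pointwise state constraints also have measures in the adjoint equation, and Casas, Mateos and R\"osch~\cite{CMR} give sufficient conditions for $L^2$-local optimality in that setting. In these works the control does not act in the initial condition. That the two-norm discrepancy can often be removed when a Tikhonov term is present was shown by Casas and Tr\"oltzsch~\cite{CT}, and we use their scheme of proof by contradiction.

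In this paper we determine when second order conditions are sufficient for~\eqref{eq:P}. We allow any bounded domain in dimension $d\ge2$, bounded measurable symmetric coefficients, and nonlinearities of class $C^2$ in $y$ with
\[
g'\ge-K,\qquad |g''|\le K(1+|y|^\mu),\qquad \mu d<2\beta .
\]
Existence of solutions and first order conditions then hold in every dimension (Theorems~\ref{thm:existence} and~\ref{thm:foc}). For the second order theory, let $z_k\in L^q(0,T)$ with $2\le q\le\max\{2,2\beta/d\}$. The exponent $2\beta/d$ corresponds to the singularity $t^{-d/(2\beta)}$ allowed for the state itself. Our main result, Theorem~\ref{thm:main}, assumes
\begin{equation}\label{eq:H}
d+\frac{\mu d}{\beta}+\frac2q\le4 .
\end{equation}
It states that the Hessian of the Lagrangian is positive on the critical subspace if and only if $f$ grows quadratically in an $L^2$-neighborhood of the stationary point. At a local minimizer, the Hessian is nonnegative on the same subspace.

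The setting of~\cite{CDN} is contained in the case $\mu=0$, $q=2$, where~\eqref{eq:H} reads $d\le3$. Thus their theorem extends to three dimensions, with a hypothesis that is also necessary, without two-norm discrepancy, and with no need for a control constraint. Condition~\eqref{eq:H} also covers $g(y)=y^3-y$, for $d=2$ without constraints and for $d=3$ if $\beta\ge6$ and $q=4$.

Theorem~\ref{thm:counter} shows that~\eqref{eq:H} is sharp in the stated range of exponents. Whenever it fails, there is a stationary point with coercive Hessian that is not a local minimizer in $L^\beta(\Omega)$. For $d\ge4$ the nonlinearity in the example is of the class considered in~\cite{CDN}, and the point is not even a local minimizer in $L^\infty(\Omega)$.

We do not estimate $f''(u)-f''(\bar u)$. Instead, we expand $f$ exactly around $\bar u$, so that the unbounded part of the Hessian appears as a nonnegative square. The only term without a sign is the Taylor remainder of $g$, tested with the fixed adjoint state. A weighted Gaussian estimate shows that the contribution of small times to this term is uniformly small, also when equality holds in~\eqref{eq:H}.

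Section~\ref{sec:prelim} fixes the assumptions and proves the Gaussian estimate. Section~\ref{sec:linear} treats linear equations and their point observations. The optimality conditions are derived in Section~\ref{sec:nonconvex}, and the counterexamples are constructed in Section~\ref{sec:super}.

\section{Standing assumptions and preliminaries}\label{sec:prelim}

We write $I=(0,T)$, $Q=\Omega\times I$ and $Q_\tau=\Omega\times(\tau,T)$. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$. The norm and scalar product of $L^2(I;\R^M)$ are $\|\cdot\|_I$ and $(\cdot,\cdot)_I$. The letter $c$ denotes a generic positive constant.

\subsection{Assumptions on the data}
The following two assumptions hold throughout the paper.

\begin{assumption}\label{ass:data}\hfill
\begin{enumerate}
\item $\Omega\subset\R^d$, $d\ge2$, is a bounded domain, $0<T<\infty$, and $x_1,\dots,x_M\in\Omega$.
\item $A=-\Div\kappa\nabla$ is the self-adjoint operator in $L^2(\Omega)$ with form domain $H_0^1(\Omega)$, where $\kappa\in L^\infty(\Omega;\R^{d\times d})$ is symmetric and uniformly elliptic.
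\item $z=(z_k)\in L^2(I;\R^M)$ and $u_b\in L^2(\Omega)$. The operator $B^{-1}$ is bounded, self-adjoint and coercive on $L^2(\Omega)$, and $(u,v)_{B^{-1}}:=\int_\Omega uB^{-1}v\,dx$.
\item With $2\le\beta<\infty$ and $\Psi(u):=\int_\Omega|u|^\beta dx$, the admissible set is
\[
\Uad=\{u\in L^\beta(\Omega):\Psi(u)\le b\}.
\]
Either $0<b<\infty$, or $b=\infty$ and $\beta=2$. The latter is the unconstrained case.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:g}
The function $g\colon Q\times\R\to\R$ is measurable in $(x,t)$ and of class $C^2$ in $y$. Primes denote derivatives in $y$. There are $K,\mu\ge0$ such that, for all $(x,t,y)$,
\[
|g(x,t,0)|+|g'(x,t,0)|\le K,\qquad g'(x,t,y)\ge-K,\qquad |g''(x,t,y)|\le K(1+|y|^\mu),
\]
and
\[
\sigma:=\frac{\mu d}{2\beta}<1 .
\]
\end{assumption}
We usually omit the arguments $(x,t)$ of $g$.

\subsection{Heat kernel bounds and solution concept}
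Functions on $\Omega$ are extended by zero to $\R^d$. We use the following classical facts, see~\cite{Aronson} and~\cite[Chapters 1 and 3]{Davies}.

\begin{proposition}\label{prop:kernel}
The operators $e^{-tA}$ form a positive contraction semigroup on $L^p(\Omega)$, $1\le p\le\infty$, which is strongly continuous for $p<\infty$. They have a symmetric kernel $G_t(x,\xi)$ that is continuous on $(0,\infty)\times\Omega\times\Omega$. There are $c,\kappa_0>0$ such that
\[
0\le G_t(x,\xi)\le c\,t^{-d/2}e^{-|x-\xi|^2/(4\kappa_0t)} .
\]
\end{proposition}

Let $P_t=e^{\kappa_0t\Delta}$ denote the Gaussian semigroup on $\R^d$. Then
\begin{equation}\label{eq:gauss}
|e^{-tA}h|\le cP_t|h|,\qquad (P_t|h|)^2\le P_t(h^2),\qquad P_t|h|\le c\,t^{-d/(2p)}\|h\|_p .
\end{equation}

Let $\cF$ be the space of all $F\in L^1(Q)$ that are bounded on $Q_\tau$ for each $\tau>0$. For $F\in\cF$ set
\[
(\cD F)(x,t)=\int_0^t\int_\Omega G_{t-s}(x,\xi)F(\xi,s)\,d\xi\,ds .
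\]
The part of the integral with $s>t-\delta$ is $O(\delta)$, locally uniformly in $t>0$, and the kernel is bounded in the remaining part. Hence $\cD F$ is continuous on $\Omega\times(0,T]$ and bounded on each $Q_\tau$.

\begin{definition}
A solution of~\eqref{eq:state} is a function $y$ with $g(y)\in\cF$ and $y=e^{-tA}u-\cD g(y)$ on $\Omega\times(0,T]$.
\end{definition}

This is the usual notion of mild solution. Solutions are continuous for $t>0$, so the observation
\[
\cO y:=(y(x_k,\cdot))_{k=1}^M
\]
is defined at every positive time. It need not be square integrable, and we regard $f$ as a function with values in $[0,\infty]$.

\subsection{A weighted Gaussian estimate}
Fix $\vartheta\in(0,1-\sigma)$. For $h\in L^2(\Omega)$ define
\[
\Theta_h(t)=\sum_{k=1}^M\int_\Omega\phi\Big(\frac{|\xi-x_k|^2}{t}\Big)h(\xi)^2\,d\xi,\qquad \phi(v)=v^\vartheta e^{-v/(4\kappa_0)} .
\]
This quantity measures the mass of $h^2$ at distance about $\sqrt t$ from the sensors. The next lemma is a Schur test with a power weight.

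\begin{lemma}\label{lem:schur}
Let $t_j=2^{-j}T$ and $I_j=(t_{j+1},t_j]$ for $j\ge0$. For all $h\in L^2(\Omega)$, all $k$ and all $0<s\le t\le T$,
\begin{gather}
P_{t-s}\big[(P_s|h|)^2\big](x_k)\le c\,(t/s)^\vartheta\,t^{-d/2}\,\Theta_h(t),\label{eq:schur}\\
\int_0^T\Theta_h(t)\,\frac{dt}{t}\le\sum_{j\ge0}\sup_{I_j}\Theta_h\le c\|h\|_2^2 .\label{eq:dyadic}
\end{gather}
\end{lemma}

\begin{proof}
Put $e(\xi)=|\xi-x_k|^{2\vartheta}$. Since $2\vartheta<d$, integrating separately over $\{|\xi-x_k|<\sqrt s\}$ and its complement gives $P_s(1/e)\le cs^{-\vartheta}$ on $\R^d$. By the Cauchy--Schwarz inequality,
\[
(P_s|h|)^2\le P_s(1/e)\,P_s(eh^2)\le cs^{-\vartheta}P_s(eh^2).
\]
Applying $P_{t-s}$ and using $P_t(eh^2)(x_k)\le ct^{\vartheta-d/2}\Theta_h(t)$, we obtain~\eqref{eq:schur}.

Since $\phi(v)\le c\min\{v^\vartheta,v^{-1}\}$, comparison with two geometric series bounds $\sum_j\sup_{t\in I_j}\phi(v/t)$ uniformly in $v\ge0$. This gives~\eqref{eq:dyadic}.
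\end{proof}

\section{Linear equations and pointwise observations}\label{sec:linear}

\subsection{Analysis of the linear equation}
We call a measurable function $a$ on $Q$ a \emph{potential} if $a\ge-K_0$ for some $K_0\ge0$ and $a$ is bounded on each $Q_\tau$. For $h\in L^2(\Omega)$ and $F\in\cF$, a solution of
\begin{equation}\label{eq:lin}
\partial_tw+Aw+aw=F,\qquad w(0)=h,
\end{equation}
is a function $w$ with $aw\in\cF$ and $w=e^{-tA}h+\cD(F-aw)$.

\begin{lemma}\label{lem:lin}
Let $a$ be a potential. Every solution of~\eqref{eq:lin} satisfies
\begin{equation}\label{eq:comp}
|w|\le e^{K_0T}\big(e^{-tA}|h|+\cD|F|\big)\quad\text{on }\Omega\times(0,T].
\end{equation}
In particular, solutions are unique. A solution exists if $a\in L^1(I;L^2(\Omega))$ and $F\in L^\infty(Q)$.
\end{lemma}

\begin{proof}
Fix $\tau>0$ and let $\Lambda=\|a\|_{L^\infty(Q_\tau)}$. For $t\ge\tau$, the function $\tilde w=e^{\Lambda(t-\tau)}w$ satisfies
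\[
\tilde w(t)=e^{-(t-\tau)A}w(\tau)+\int_\tau^te^{-(t-s)A}\big[(\Lambda-a)\tilde w+e^{\Lambda(s-\tau)}F\big](s)\,ds .
\]
We have $0\le\Lambda-a\le\Lambda+K_0$. The Neumann series of this Volterra equation is therefore dominated term by term by the series obtained on replacing $a,w(\tau),F$ by $-K_0,|w(\tau)|,|F|$. Thus
\[
|w(t)|\le e^{K_0T}\Big(e^{-(t-\tau)A}|w(\tau)|+\int_\tau^te^{-(t-s)A}|F(s)|\,ds\Big).
\]
Since $w(\tau)\to h$ in $L^1(\Omega)$ as $\tau\to0$, estimate~\eqref{eq:comp} follows.

For existence, let $w_n$ be the solution for the bounded potential $a_n=a\mathbf 1_{\{t>1/n\}}$, given by its Neumann series. Let $W$ be the right-hand side of~\eqref{eq:comp}. Then $|w_n|\le W$, and $aW\in\cF$ because $W\in L^\infty(I;L^2(\Omega))$. For $j\ge n$, applying~\eqref{eq:comp} to $w_n-w_j$ gives
\[
|w_n-w_j|\le c\,\cD\big(\mathbf 1_{\{t\le1/n\}}|a|W\big).
\]
So $w_n$ converges pointwise, and the limit is a solution by dominated convergence.
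\end{proof}

\subsection{The adjoint equation}
For $r\in L^2(I;\R^M)$ we solve
\begin{equation}\label{eq:adj}
-\partial_tp+Ap+ap=\sum_kr_k\,\delta_{x_k},\qquad p(T)=0,
\end{equation}
by transposition. Define
\[
\hat p(\xi,s)=\sum_k\int_s^TG_{t-s}(x_k,\xi)|r_k(t)|\,dt .
\]
Then $\|\hat p(s)\|_1\le c\|r\|_I$ for $0\le s\le T$, and Tonelli's theorem gives
\begin{equation}\label{eq:tonelli}
\int_Q\hat p\,|F|\,dx\,dt=\sum_k\int_0^T|r_k(t)|\,(\cD|F|)(x_k,t)\,dt .
\end{equation}

\begin{lemma}\label{lem:adj}
Let $a\in L^1(I;L^2(\Omega))$ be a potential. There is a unique pair $(p_0,p)\in L^1(\Omega)\times L^1(Q)$ such that
\begin{equation}\label{eq:transp}
\int_0^Tr\cdot\cO w\,dt=\int_\Omega p_0h\,dx+\int_QpF\,dx\,dt
\end{equation}
whenever $w$ solves~\eqref{eq:lin} with bounded $h$ and $F$. It satisfies $|p|\le c\hat p$. Identity~\eqref{eq:transp} also holds if $w$ is a solution with $h=0$, $F\in\cF$ and $\hat pF\in L^1(Q)$.
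\end{lemma}

\begin{proof}
By~\eqref{eq:comp} and Tonelli's theorem, the left-hand side of~\eqref{eq:transp} is a linear functional of $(h,F)$ bounded by
\[
c\int_\Omega\hat p(0)|h|\,dx+c\int_Q\hat p\,|F|\,dx\,dt .
\]
The duality of $L^1$ and $L^\infty$ for the finite measures $\hat p(0)\,dx$ and $\hat p\,dx\,dt$ yields $(p_0,p)$ and the bound. Uniqueness is clear.

For the last assertion, apply~\eqref{eq:transp} to $F_n=F\mathbf 1_{\{t>1/n\}}$. By~\eqref{eq:comp} and~\eqref{eq:tonelli}, replacing $F_n$ by $F$ changes each side by at most $c\int_Q\hat p\,|F-F_n|$, which tends to zero.
\end{proof}

We call $p$ the solution of~\eqref{eq:adj} and write $p(0):=p_0$.

\subsection{Initial values with square integrable observations}
For $h\in L^2(\Omega)$ and $t>0$, let $(Ch)(t)=((e^{-tA}h)(x_k))_{k=1}^M$. Set
\[
V=\{h\in L^2(\Omega):Ch\in L^2(I;\R^M)\},\qquad \|h\|_V^2=\|h\|_2^2+\|Ch\|_I^2 .
\]

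\begin{lemma}\label{lem:V}
$V$ is a Hilbert space containing $L^\infty(\Omega)$. If $h\in V\cap L^p(\Omega)$ with $2\le p<\infty$, then the bounded functions $e^{-\eps A}h$ converge to $h$ in $V$ and in $L^p(\Omega)$ as $\eps\to0$. If $d=2$, then $V=L^2(\Omega)$ with equivalent norms.
\end{lemma}

\begin{proof}
Convergence $h_n\to h$ in $L^2(\Omega)$ implies $Ch_n\to Ch$ pointwise, so $V$ is complete. If $h$ is bounded, so is $Ch$. Next, $(Ce^{-\eps A}h)(t)=(Ch)(t+\eps)$, and $Ch$ is bounded for $t\ge T$. The approximation therefore follows from the continuity of translations in $L^2$. For $d=2$, combine~\eqref{eq:schur} for $s=t$ with~\eqref{eq:dyadic}.
\end{proof}

The statement for $d=2$ is also an instance of the admissibility criterion for analytic semigroups in~\cite{LeMerdy}. For $d\ge3$ and $A=-\Delta$ we have $V\ne L^2(\Omega)$, since the observation of $h=|x-x_1|^{-1}$ is of order $t^{-1/2}$. The next lemma will show that lower order terms nevertheless change the observation only by an amount controlled by $\|h\|_2$.

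\begin{lemma}\label{lem:pert}
Suppose that
\begin{equation}\label{eq:E}
\frac{(\mu+1)d}{\beta}+\frac d2\le3 .
\end{equation}
Let $v\in L^\beta(\Omega)$, $h\in L^2(\Omega)$ and $|F(s)|\le s^{-\sigma}(1+P_s|v|)P_s|h|$. Then
\[
\|\cO\cD F\|_I\le c(1+\|v\|_\beta)\|h\|_2 .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:gauss} with $p=\beta/2$,
\[
P_{t-s}\big[(1+P_s|v|)^2\big]\le2+2P_t(v^2)\le c\,t^{-d/\beta}(1+\|v\|_\beta)^2 .
\]
The Cauchy--Schwarz inequality for $P_{t-s}$ and~\eqref{eq:schur} give
\begin{align*}
|(\cD F)(x_k,t)|&\le c(1+\|v\|_\beta)\,t^{-\frac d{2\beta}-\frac d4}\,\Theta_h(t)^{1/2}\int_0^ts^{-\sigma}(t/s)^{\vartheta/2}\,ds\\
&\le c(1+\|v\|_\beta)\,t^{1-\sigma-\frac d{2\beta}-\frac d4}\,\Theta_h(t)^{1/2}.
\end{align*}
Condition~\eqref{eq:E} says that the last exponent of $t$ is at least $-\frac12$. Now use~\eqref{eq:dyadic}.
\end{proof}

\section{$4D$-VAR Problem: Nonconvex case}\label{sec:nonconvex}

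In this section, constants may depend on a bound for the $L^\beta$-norms of the controls involved.

\subsection{Analysis of the semilinear state equation}
Suppose that $|y(t)|\le c(1+P_tv)$ with $0\le v\in L^\beta(\Omega)$. Then $1+|y|^\mu\le ct^{-\sigma}$ by~\eqref{eq:gauss}, so Assumption~\ref{ass:g} yields
\begin{equation}\label{eq:gbounds}
|g^{(j)}(y)|\le c\,t^{-\sigma}(1+P_tv)^{2-j},\qquad j=0,1,2,
\end{equation}
with $c$ depending on $\|v\|_\beta$. Since $\sigma<1$, it follows that $g(y)\in\cF$ and that $g'(y)$ is a potential in $L^1(I;L^2(\Omega))$.

\begin{proposition}\label{prop:state}
For each $u\in L^\beta(\Omega)$, equation~\eqref{eq:state} has a unique solution $y=S(u)$. Moreover,
\begin{equation}\label{eq:Sbounds}
|S(u)|\le c(1+P_t|u|),\qquad |S(u_1)-S(u_2)|\le cP_t|u_1-u_2| .
\end{equation}
\end{proposition}

\begin{proof}
A solution $y$ solves~\eqref{eq:lin} with $a=\int_0^1g'(\theta y)\,d\theta$ and $F=-g(0)$. The difference of two solutions solves it with $a=\int_0^1g'(y_2+\theta(y_1-y_2))\,d\theta$ and $F=0$. So~\eqref{eq:comp} gives~\eqref{eq:Sbounds} and uniqueness.

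Let $u$ be bounded. Truncate the argument of $g$ at $\pm N$. The resulting nonlinearity is globally Lipschitz, with difference quotients at least $-K$. Picard iteration gives a solution, and~\eqref{eq:comp} bounds it by $e^{KT}(\|u\|_\infty+KT)$. For large $N$ it therefore solves~\eqref{eq:state}.

For general $u$, let $u_n$ be its truncation at $\pm n$. By~\eqref{eq:Sbounds}, $S(u_n)$ converges pointwise. By~\eqref{eq:gbounds} with $v=|u|$ and dominated convergence, the limit is a solution.
\end{proof}

\subsection{Expansion of the control-to-state mapping}
Fix $\bar u\in L^\beta(\Omega)$ and $\bar y=S(\bar u)$. For $h\in L^2(\Omega)$, let $\eta_h$ be the solution of
\[
\partial_t\eta+A\eta+g'(\bar y)\eta=0,\qquad\eta(0)=h .
\]
It exists by Lemma~\ref{lem:lin} and satisfies $|\eta_h|\le cP_t|h|$. For $h\in L^\beta(\Omega)$ define $w_h=S(\bar u+h)-\bar y$ and
\begin{equation}\label{eq:R}
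\cR_h=g(\bar y+w_h)-g(\bar y)-g'(\bar y)w_h=w_h^2\int_0^1(1-\theta)g''(\bar y+\theta w_h)\,d\theta .
\end{equation}
Then $w_h-\eta_h$ solves~\eqref{eq:lin} with $a=g'(\bar y)$, zero initial value and right-hand side $-\cR_h$.

\begin{lemma}\label{lem:S}
For $h$ in a bounded subset of $L^\beta(\Omega)$,
\begin{equation}\label{eq:Rbounds}
|w_h|\le cP_t|h|,\qquad|\cR_h|\le ct^{-\sigma}(P_t|h|)^2,\qquad|w_h-\eta_h|\le cP_t(h^2).
\end{equation}
If~\eqref{eq:E} holds, then also
\begin{equation}\label{eq:obs}
\|\cO w_h-Ch\|_I\le c\|h\|_2,\qquad\|\cO\eta_h-Ch\|_I\le c\|h\|_2,
\end{equation}
the second estimate being valid for all $h\in L^2(\Omega)$. In this case, $u\in L^\beta(\Omega)$ satisfies $f(u)<\infty$ if and only if $u\in V$.
\end{lemma}

\begin{proof}
The first two bounds follow from~\eqref{eq:Sbounds} and from~\eqref{eq:gbounds} with $v=|\bar u|+|h|$. By~\eqref{eq:comp} and~\eqref{eq:gauss},
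\[
|w_h-\eta_h|\le c\int_0^ts^{-\sigma}P_{t-s}P_s(h^2)\,ds\le cP_t(h^2).
\]
Next, $w_h-e^{-tA}h=-\cD(aw_h)$ with $a=\int_0^1g'(\bar y+\theta w_h)\,d\theta$, and $\eta_h-e^{-tA}h=-\cD(g'(\bar y)\eta_h)$. In view of~\eqref{eq:gbounds}, Lemma~\ref{lem:pert} gives~\eqref{eq:obs}. For the last assertion take $\bar u=0$ and note that $S(0)$ is bounded.
\end{proof}

\subsection{Existence of an optimal control}

\begin{theorem}\label{thm:existence}
Let Assumptions~\ref{ass:data} and~\ref{ass:g} hold. Then~\eqref{eq:P} has a global minimizer, and its optimal value is finite.
\end{theorem}

\begin{proof}
We have $f(0)<\infty$. A minimizing sequence $(u_n)$ is bounded in $L^\beta(\Omega)$, either by the constraint or, if $b=\infty$, by the background term. We may assume $u_n\rightharpoonup u\in\Uad$.

By~\eqref{eq:gbounds}, the functions $F_n=g(S(u_n))$ are uniformly bounded on each $Q_\tau$ and satisfy $\|F_n(t)\|_1\le ct^{-\sigma}$. Along a subsequence they converge weakly-$*$ in every $L^\infty(Q_\tau)$ to some $F\in\cF$. For $\tau<t/2$, the times $s<\tau$ contribute at most $ct^{-d/2}\tau^{1-\sigma}$ to $(\cD F_n)(x,t)$. Hence $\cD F_n\to\cD F$ at every point, and
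\[
S(u_n)\to y:=e^{-tA}u-\cD F\quad\text{at every point of }\Omega\times(0,T].
\]
It follows that $F=g(y)$, so $y=S(u)$. Fatou's lemma and the weak lower semicontinuity of the background term give $f(u)\le\liminf f(u_n)$.
\end{proof}

\subsection{First order optimality conditions}
Let $\bar u\in\Uad$ with $f(\bar u)<\infty$. We denote the residual by $\bar r=\cO\bar y-z\in L^2(I;\R^M)$. The adjoint state $\bar p$ is the solution of~\eqref{eq:adj} with $a=g'(\bar y)$ and $r=\bar r$. We call $\bar u$ \emph{stationary} if there is $\bar\lambda\ge0$ such that
\begin{equation}\label{eq:kkt}
\bar p(0)+B^{-1}(\bar u-u_b)+\bar\lambda\beta|\bar u|^{\beta-2}\bar u=0,\qquad\bar\lambda=0\ \text{ if }\Psi(\bar u)<b .
\end{equation}
The multiplier is unique, because $\bar u\ne0$ when the constraint is active.

We call $\bar u$ an $L^p$-local minimizer if $f(\bar u)<\infty$ and $f(\bar u)\le f(u)$ for all $u\in\Uad$ with $\|u-\bar u\|_p$ small. The weakest of these notions is the one with $p=\infty$.

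\begin{theorem}\label{thm:foc}
Let Assumptions~\ref{ass:data} and~\ref{ass:g} hold. Then every $L^\infty$-local minimizer of~\eqref{eq:P} is stationary.
\end{theorem}

\begin{proof}
Whenever $\cO w_h$ is square integrable,
\begin{equation}\label{eq:square}
f(\bar u+h)-f(\bar u)=(\bar r,\cO w_h)_I+(\bar u-u_b,h)_{B^{-1}}+\tfrac12\|\cO w_h\|_I^2+\tfrac12\|h\|_{B^{-1}}^2 .
\end{equation}
For $\|h\|_\infty\le1$, by~\eqref{eq:Rbounds} and~\eqref{eq:transp} this equals $f'(\bar u)h+O(\|h\|_\infty^2)$, where
\[
f'(\bar u)h:=\int_\Omega\big(\bar p(0)+B^{-1}(\bar u-u_b)\big)h\,dx .
\]
If $\Psi(\bar u)<b$, then $f'(\bar u)=0$ on $L^\infty(\Omega)$. Otherwise $\Psi'(\bar u)\ne0$. Every bounded $h$ with $\Psi'(\bar u)h<0$ is then a feasible direction, so $f'(\bar u)h\ge0$. This implies $f'(\bar u)=-\bar\lambda\Psi'(\bar u)$ on $L^\infty(\Omega)$ for some $\bar\lambda\ge0$.
\end{proof}

\subsection{Necessary and sufficient second order optimality conditions}
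In this subsection $\bar u$ is stationary, and we impose the following condition.

\begin{assumption}\label{ass:H}
We have $z\in L^q(I;\R^M)$ for some $q$ with
\[
2\le q\le\max\Big\{2,\frac{2\beta}{d}\Big\}\qquad\text{and}\qquad d+\frac{\mu d}\beta+\frac2q\le4 .
\]
\end{assumption}

For $\mu=0$ and $d\in\{2,3\}$ this holds automatically with $q=2$. Assumption~\ref{ass:H} implies~\eqref{eq:E}. Indeed, if $q=2$, then $d+\mu d/\beta\le3$ and $d/\beta\le d/2$. If $q>2$, then $d/\beta\le2/q$, so $(\mu+1)d/\beta\le4-d\le3-d/2$.

The central estimate says that the adjoint state cannot concentrate the second order term at $t=0$. Here $\hat p$ is formed with $r=\bar r$.

\begin{lemma}\label{lem:layer}
Let Assumption~\ref{ass:H} hold. There is a bounded function $\eps_0$ on $(0,T]$, with $\eps_0(\tau)\to0$ as $\tau\to0$, such that
\[
\int_0^\tau\int_\Omega\hat p\;s^{-\sigma}(P_s|h|)^2\,dx\,ds\le\eps_0(\tau)\|h\|_2^2\qquad\text{for all }h\in L^2(\Omega).
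\]
\end{lemma}

\begin{proof}
We first show that $\int_0^t|\bar r|\,ds=o(t^{1-1/q})$ as $t\to0$. For $q=2$ this follows from $\bar r\in L^2(I;\R^M)$. For $q>2$, H\"older's inequality gives the bound for $z$. By~\eqref{eq:gauss} and the density of $L^\infty(\Omega)$ in $L^\beta(\Omega)$, we have $\sup P_t|\bar u|=o(t^{-d/(2\beta)})$. Since $d/(2\beta)\le1/q$, estimate~\eqref{eq:Sbounds} gives the bound for $\cO\bar y$.

Condition~\eqref{eq:H} is equivalent to $1-\frac1q\ge\frac d2-1+\sigma$. Therefore
\[
\delta(t):=t^{1-\sigma-d/2}\int_0^t|\bar r|\,ds
\]
is bounded on $(0,T]$ and tends to zero as $t\to0$.

Put $\gamma_0=1-\sigma-\vartheta>0$. By~\eqref{eq:tonelli} and~\eqref{eq:schur}, the integral in the lemma is at most
\begin{align*}
&c\int_0^T|\bar r(t)|\,t^{-d/2}\,\Theta_h(t)\int_0^{\min\{t,\tau\}}s^{-\sigma}(t/s)^\vartheta\,ds\,dt\\
&\qquad\le c\int_0^T|\bar r(t)|\,t^{1-\sigma-d/2}\min\{1,\tau/t\}^{\gamma_0}\,\Theta_h(t)\,dt\\
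&\qquad\le c\sum_{j\ge0}\delta(t_j)\min\{1,\tau/t_j\}^{\gamma_0}\sup_{I_j}\Theta_h .
\end{align*}
By~\eqref{eq:dyadic} we may take $\eps_0(\tau)=c\sup_{0<t\le T}\delta(t)\min\{1,\tau/t\}^{\gamma_0}$. Considering $t\le\sqrt\tau$ and $t>\sqrt\tau$ separately shows that $\eps_0(\tau)\to0$.
\end{proof}

For $h\in L^\beta(\Omega)$ set $\cN(h)=\int_Q\bar p\,\cR_h\,dx\,dt$. Lemma~\ref{lem:layer} with $\tau=T$, together with~\eqref{eq:gbounds} and~\eqref{eq:Rbounds}, gives
\begin{equation}\label{eq:Nbound}
|\cN(h)|\le c\int_Q\hat p\,|\cR_h|\le c\|h\|_2^2,\qquad\int_Q|\bar p\,g''(\bar y)|\,\eta_h^2\le c\|h\|_2^2 .
\end{equation}
The first estimate holds on bounded subsets of $L^\beta(\Omega)$, and the second on all of $L^2(\Omega)$.

\begin{lemma}\label{lem:limit}
Let Assumption~\ref{ass:H} hold. Let $0<\rho_n\to0$ and $h_n\rightharpoonup h$ in $L^2(\Omega)$, and suppose that $(\rho_nh_n)$ is bounded in $L^\beta(\Omega)$. Then $\rho_n^{-1}w_{\rho_nh_n}\to\eta_h$ at every point of $\Omega\times(0,T]$, and
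\[
\rho_n^{-2}\cN(\rho_nh_n)\to\frac12\int_Q\bar p\,g''(\bar y)\,\eta_h^2\,dx\,dt .
\]
\end{lemma}

\begin{proof}
For fixed $(x,t)$, the map $h\mapsto\eta_h(x,t)$ is a bounded linear functional on $L^2(\Omega)$, so $\eta_{h_n}\to\eta_h$ pointwise. By~\eqref{eq:Rbounds},
\[
|\rho_n^{-1}w_{\rho_nh_n}-\eta_{h_n}|\le c\rho_nt^{-d/2},
\]
which proves the first claim.

By~\eqref{eq:R} and the continuity of $g''$ in $y$, we get $\rho_n^{-2}\cR_{\rho_nh_n}\to\frac12g''(\bar y)\eta_h^2$ pointwise. This sequence is uniformly bounded on $Q_\tau$, and $\bar p\in L^1(Q)$. Hence the integrals over $Q_\tau$ converge. By Lemma~\ref{lem:layer}, the integrals over $\Omega\times(0,\tau)$ are at most $c\,\eps_0(\tau)$ in absolute value, both for all $n$ and for the limit. Let $\tau\to0$.
\end{proof}

We now define the Hessian and its domain. Let $\omega=\bar\lambda|\bar u|^{\beta-2}$, with $\omega=\bar\lambda$ if $\beta=2$, and
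\[
\|h\|_{\cH}^2=\|h\|_V^2+\int_\Omega\omega h^2\,dx .
\]
Let $\cH$ be the closure of $L^\infty(\Omega)$ in the Hilbert space of all $h\in V$ for which this norm is finite. By Lemma~\ref{lem:V} and H\"older's inequality,
\begin{equation}\label{eq:inH}
V\cap L^\beta(\Omega)\subset\cH,
\end{equation}
and $\cH=V$ if $\bar\lambda=0$ or $\beta=2$. The functional
\[
l(h)=\beta\int_\Omega\omega\bar uh\,dx
\]
is continuous on $\cH$ and equals $\bar\lambda\Psi'(\bar u)h$ for $h\in L^\beta(\Omega)$. The \emph{critical subspace} is
\[
\cK=\{h\in\cH:l(h)=0\},
\]
and the Hessian of the Lagrangian $f+\bar\lambda\Psi$ is the quadratic form
\[
\cQ(h)=\|h\|_{B^{-1}}^2+\|\cO\eta_h\|_I^2+\beta(\beta-1)\int_\Omega\omega h^2\,dx-\int_Q\bar p\,g''(\bar y)\,\eta_h^2\,dx\,dt .
\]
By~\eqref{eq:obs} and~\eqref{eq:Nbound}, $\cQ$ is continuous on $\cH$. If the constraint is active and $\bar\lambda=0$, the usual critical cone is a half-space. Since $\cQ$ is even, nothing is lost by using the whole space in that case.

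We also need the Taylor remainder of $\Psi$,
\begin{equation}\label{eq:breg}
\cE(h)=\Psi(\bar u+h)-\Psi(\bar u)-\Psi'(\bar u)h=\beta(\beta-1)\int_\Omega h^2\int_0^1(1-\theta)|\bar u+\theta h|^{\beta-2}\,d\theta\,dx .
\end{equation}
As a function of $(\bar u,h)\in\R^2$, the inner integral is homogeneous of degree $\beta-2$, and it is continuous and positive on the unit circle. Hence
\begin{equation}\label{eq:breglow}
\bar\lambda\cE(h)\ge c\Big(\int_\Omega\omega h^2\,dx+\bar\lambda\|h\|_\beta^\beta\Big).
\end{equation}

\begin{lemma}\label{lem:expansion}
Let Assumption~\ref{ass:H} hold, and let $u=\bar u+h\in\Uad$ with $f(u)<\infty$. Then $h\in\cH$ and
\begin{equation}\label{eq:expansion}
f(u)-f(\bar u)=\tfrac12\|h\|_{B^{-1}}^2+\tfrac12\|\cO w_h\|_I^2+\bar\lambda\cE(h)+\bar\lambda\big(\Psi(\bar u)-\Psi(u)\big)-\cN(h).
\end{equation}
The first four terms on the right are nonnegative. There are $c_1,c_2>0$, independent of $u$, such that for $\|h\|_2\le1$
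\begin{equation}\label{eq:garding}
f(u)-f(\bar u)+c_2\|h\|_2^2\ge c_1\big(\|h\|_{\cH}^2+\bar\lambda\|h\|_\beta^\beta+|l(h)|\big).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:S}, both $u$ and $\bar u$ belong to $V$, so $h\in\cH$ by~\eqref{eq:inH}. From~\eqref{eq:kkt} and~\eqref{eq:transp} we obtain
\[
(\bar r,\cO\eta_v)_I+(\bar u-u_b,v)_{B^{-1}}=-l(v)
\]
for bounded $v$. Both sides are continuous on $\cH$ by~\eqref{eq:obs}, so the identity holds for $v=h$. By~\eqref{eq:Nbound} and the last assertion of Lemma~\ref{lem:adj},
\[
(\bar r,\cO(w_h-\eta_h))_I=-\cN(h).
\]
Moreover,
\[
-l(h)=\bar\lambda\cE(h)+\bar\lambda\big(\Psi(\bar u)-\Psi(u)\big),
\]
and both summands are nonnegative, by convexity and by complementarity respectively. Inserting these three identities into~\eqref{eq:square} gives~\eqref{eq:expansion}.

The admissible controls with $\|h\|_2\le1$ form a bounded subset of $L^\beta(\Omega)$. So~\eqref{eq:garding} follows from~\eqref{eq:expansion}, \eqref{eq:obs}, \eqref{eq:Nbound}, \eqref{eq:breglow} and the formula for $-l(h)$.
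\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:data}, \ref{ass:g} and~\ref{ass:H} hold, and let $\bar u$ be stationary with multiplier $\bar\lambda$. If $\bar u$ is an $L^\infty$-local minimizer, then $\cQ\ge0$ on $\cK$. Moreover, the following statements are equivalent.
\begin{itemize}
\item[(a)] $\cQ(h)>0$ for all $h\in\cK\setminus\{0\}$.
\item[(b)] There are $\gamma,\eps>0$ such that
\[
f(u)\ge f(\bar u)+\gamma\big(\|u-\bar u\|_V^2+\bar\lambda\|u-\bar u\|_\beta^\beta\big)\quad\text{for all }u\in\Uad\text{ with }\|u-\bar u\|_2\le\eps .
\]
Both sides are infinite if $u\notin V$.
\item[(c)] There are $\gamma,\eps>0$ such that
\[
f(u)\ge f(\bar u)+\gamma\|u-\bar u\|_2^2\quad\text{for all }u\in\Uad\text{ with }\|u-\bar u\|_\infty\le\eps .
\]
\item[(d)] There is $\gamma>0$ such that $\cQ(h)\ge\gamma\|h\|_2^2$ for all $h\in\cK\cap L^\infty(\Omega)$.
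\end{itemize}
\end{theorem}

\begin{proof}
\emph{(a) implies (b).} By~\eqref{eq:garding}, it suffices to prove $f(u)\ge f(\bar u)+\gamma\|u-\bar u\|_2^2$ for admissible $u$ in an $L^2$-neighborhood of $\bar u$. Suppose this fails. Then there are $u_n=\bar u+\rho_nh_n\in\Uad$ with
\[
\|h_n\|_2=1,\qquad0<\rho_n\to0,\qquad f(u_n)-f(\bar u)<\rho_n^2/n .
\]
By~\eqref{eq:garding}, $(h_n)$ is bounded in $\cH$ and $|l(h_n)|\le c\rho_n$. Passing to a subsequence, we have $h_n\rightharpoonup h$ in $\cH$ with $h\in\cK$, and $u_n\to\bar u$ almost everywhere. Put
\[
\omega_n=2\bar\lambda\int_0^1(1-\theta)|\bar u+\theta\rho_nh_n|^{\beta-2}\,d\theta,
\]
so that $\omega_n\to\omega$ almost everywhere. By~\eqref{eq:expansion} and~\eqref{eq:breg},
\begin{equation}\label{eq:contra}
\|h_n\|_{B^{-1}}^2+\|\rho_n^{-1}\cO w_{\rho_nh_n}\|_I^2+\beta(\beta-1)\int_\Omega\omega_nh_n^2\,dx\le\frac2n+2\rho_n^{-2}\cN(\rho_nh_n).
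\end{equation}
By Lemma~\ref{lem:limit}, the right-hand side converges to $\int_Q\bar p\,g''(\bar y)\eta_h^2$.

We pass to the limit inferior on the left. The first term is weakly lower semicontinuous. For the second we use Lemma~\ref{lem:limit} and Fatou's lemma. For the third, write $\min\{\omega_n,\omega\}=\chi_n^2\omega$, where $0\le\chi_n\le1$ and $\chi_n\to1$ almost everywhere. Then $\chi_n\omega^{1/2}h_n\rightharpoonup\omega^{1/2}h$ in $L^2(\Omega)$, and so $\liminf\int_\Omega\omega_nh_n^2\ge\int_\Omega\omega h^2$.

We conclude that $\cQ(h)\le0$, and (a) forces $h=0$. The right-hand side of~\eqref{eq:contra} then tends to zero. This contradicts $\|h_n\|_2=1$ and the coercivity of $B^{-1}$.

\smallskip
\emph{(b) implies (c).} This is clear, since $\Omega$ is bounded.

\smallskip
\emph{(c) implies (d).} Assume the inequality in (c) with some $\gamma\ge0$, and let $h\in\cK\cap L^\infty(\Omega)$. After replacing $h$ by $-h$ if necessary, we construct $u_n=\bar u+\rho_nh_n\in\Uad$ with
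\[
0<\rho_n\to0,\qquad h_n\to h\ \text{ in }L^\infty(\Omega),\qquad\bar\lambda\big(\Psi(\bar u)-\Psi(u_n)\big)=0 .
\]
There are three cases.
\begin{itemize}
\item If $\Psi(\bar u)<b$, take $h_n=h$.
\item If $\Psi(\bar u)=b$ and $\Psi'(\bar u)h\ne0$, then $\bar\lambda=0$. Choose the sign so that $\Psi'(\bar u)h<0$, and take $h_n=h$.
\item If $\Psi(\bar u)=b$ and $\Psi'(\bar u)h=0$, apply the implicit function theorem to $\Psi(\bar u+\rho h+s\sgn\bar u)=b$. Since $\Psi'(\bar u)\sgn\bar u>0$, there is a solution $s(\rho)=o(\rho)$. Take $h_n=h+\rho_n^{-1}s(\rho_n)\sgn\bar u$.
\end{itemize}

The functions $\rho_n^{-1}w_{\rho_nh_n}$ are uniformly bounded, so $f(u_n)<\infty$. Also $\omega_n\le c(1+|\bar u|)^{\beta-2}$. Thus~\eqref{eq:expansion}, Lemma~\ref{lem:limit} and dominated convergence yield
\[
\tfrac12\cQ(h)=\lim_{n\to\infty}\rho_n^{-2}\big(f(u_n)-f(\bar u)\big)\ge\gamma\|h\|_2^2 .
\]

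\smallskip
\emph{(d) implies (a).} The space $L^\infty(\Omega)$ is dense in $\cH$, and $\cK$ is the kernel of a continuous linear functional. Hence $\cK\cap L^\infty(\Omega)$ is dense in $\cK$, and the inequality in (d) extends to $\cK$ by continuity.

\smallskip
The last two steps with $\gamma=0$ prove the necessary condition.
\end{proof}

\begin{remark}\label{rem:CDN}
The state equation of~\cite{CDN} is $\partial_ty+Ay+g(y)=\ell$, with a possibly irregular source $\ell$. Under the assumptions made there, the solution $y_\ell$ of $\partial_ty_\ell+Ay_\ell=\ell$, $y_\ell(0)=0$, belongs to $L^2(I;C(\bar\Omega))$, see~\cite[Section~3]{CDN}. The function $y-y_\ell$ solves~\eqref{eq:state} with the nonlinearity $g(y_\ell(x,t)+\cdot\,)$, and the data become $z-\cO y_\ell$. Since $g,g',g''$ are bounded in~\cite{CDN}, our assumptions hold with $\mu=0$ and $q=2$, for both $d=2$ and $d=3$.

For bounded $h$, the form $\cQ(h)$ is the sum of $f''(\bar u)h^2$ and a nonnegative multiplier term. So the coercivity hypothesis of~\cite{CDN} implies (d), and (b) implies the conclusion obtained there.
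\end{remark}

\section{$4D$-VAR Problem: Supercritical case}\label{sec:super}

We now show that~\eqref{eq:H} cannot be weakened. We perturb $\bar u=0$ by functions that are concentrated near the sensor and odd in one variable. The linearized observation does not see them, but the nonlinearity produces a small signal. This signal has a profile that is not smooth in time, whereas the heat kernel is smooth for $t>0$. Rapidly oscillating data can therefore correlate with the signal while keeping $\bar p(0)$ in $L^2(\Omega)$.

\subsection{A nonsmooth observation profile}
Let $m>2$. Consider the caloric polynomial $W$ and the function $U_0$ on $\R^d\times[0,\infty)$ given by
\[
W(\xi,s)=\xi_1(\xi_2^2+2s-2),\qquad U_0(s)=\int_0^se^{\tau\Delta}\big[W(s-\tau)_+^m\big]\,d\tau .
\]
Set $n(s)=U_0(0,s)$. This is a continuous function.

\begin{lemma}\label{lem:profile}
If $m$ is not an even integer, then $n$ is not of class $C^\infty$ in any neighborhood of $s=1$.
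\end{lemma}

\begin{proof}
Write $e^{\tau\Delta}v(0)=\mathbb E\,v(\sqrt{2\tau}X)$ with a standard Gaussian vector $X$. We have
\[
W(\sqrt{2\tau}X,s-\tau)=2\sqrt{2\tau}\,X_1\big(\tau(X_2^2-1)+s-1\big).
\]
Using the symmetry of $X_1$ and substituting $\tau=s\varsigma$, we find $n(s)=c\,s^{1+3m/2}\,\Phi(1/s-1)$ with $c>0$ and
\[
\Phi(v)=\int_0^1\varsigma^{m/2}\,\mathbb E\,|\varsigma(X_2^2-1)-v|^m\,d\varsigma .
\]
The variable $X_2^2-1$ has the density $\varrho(v)=(2\pi(1+v))^{-1/2}e^{-(1+v)/2}\mathbf 1_{\{v>-1\}}$. Hence
\[
\Phi=|\cdot|^m*\nu,\qquad\nu(v)=\int_0^1\varsigma^{m/2-1}\varrho(v/\varsigma)\,d\varsigma,
\]
where $\nu$ is integrable and has finite moments of all orders.

Let $j\ge m/2$ be an even integer. Leibniz' rule shows that $\varrho^{(j)}>0$ on $[0,\infty)$. For $v>0$ we may differentiate under the integral, and Fatou's lemma gives
\[
\nu^{(j)}(v)=\int_0^1\varsigma^{m/2-1-j}\varrho^{(j)}(v/\varsigma)\,d\varsigma\to\infty\qquad\text{as }v\downarrow0 .
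\]
So $\nu$ is not smooth near $0$.

Choose $\zeta\in C_c^\infty(\R)$ with $\zeta=1$ near $0$. Then $\Phi-(\zeta|\cdot|^m)*(\zeta\nu)$ is smooth near $0$. For large $|\tau|$, the Fourier transform of $\zeta|\cdot|^m$ equals
\[
-2\Gamma(m+1)\sin(\pi m/2)\,|\tau|^{-m-1}
\]
up to a term that decreases rapidly with all its derivatives. The coefficient is not zero. Convolution with $\zeta|\cdot|^m$ is thus a properly supported elliptic pseudodifferential operator, and such operators preserve singular supports~\cite[Section~18.1]{Hormander}. Therefore $\Phi$ is not smooth near $0$.
\end{proof}

\subsection{Failure of the second order sufficient condition}

\begin{theorem}\label{thm:counter}
Let $d\ge2$, $2\le\beta<\infty$, $0\le\mu<2\beta/d$ and $2\le q\le\max\{2,2\beta/d\}$. Suppose that
\[
d+\frac{\mu d}\beta+\frac2q>4 .
\]
Let $\Omega$ be the unit ball, $T=1$, $A=-\Delta$ and $B=\mathrm{Id}$. Let there be one sensor, at the origin, and let $b$ be as in Assumption~\ref{ass:data}. Then there are a nondecreasing $g\in C^2(\R)$ satisfying Assumption~\ref{ass:g}, data $z\in L^q(I)$ and $u_b\in L^2(\Omega)$ such that:
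\begin{enumerate}
\item $\bar u=0$ is stationary with $\bar\lambda=0$, and $\cQ(h)=\|h\|_V^2$ for all $h\in V$;
\item $\bar u$ is not an $L^\beta$-local minimizer.
\end{enumerate}
If $d\ge4$, one can arrange in addition that $g,g',g''$ are bounded, that $g''$ is Lipschitz continuous, and that $\bar u$ is not an $L^\infty$-local minimizer.
\end{theorem}

\begin{proof}
\emph{Step 1: Parameters.} We choose $m>2$, not an even integer, and $\theta,\alpha$ with
\begin{equation}\label{eq:param}
\begin{gathered}
0\le\theta<d/\beta,\qquad0<\alpha<2/q,\qquad(m-1)\theta<2,\\
m\theta<2+\alpha,\qquad d+\alpha+(m-2)\theta>4 .
\end{gathered}
\end{equation}

If $d\ge4$, take $m=3$, $\theta=0$ and $\alpha=1/q$. Let $g(y)=y_+^3$ for $y\le1$, continued as a nondecreasing function that is smooth on $(0,\infty)$ and constant on $[2,\infty)$.

If $d\le3$, put $\delta=4-d-2/q\ge0$. By hypothesis $\mu d/\beta>\delta$, so there is a noninteger $m\in(2,2+\mu]$ with $\theta_0:=\delta/(m-2)<d/\beta$. We also have $\theta_0<2/q$. Indeed, $\theta_0=0$ if $d=3$ and $q=2$, and $d/\beta\le2/q$ in all other cases. It follows that
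\[
(m-1)\theta_0=\delta+\theta_0<2,\qquad m\theta_0=\delta+2\theta_0<2+2/q .
\]
Choose first $\theta$ slightly larger than $\theta_0$, and then $\alpha$ slightly smaller than $2/q$. This gives~\eqref{eq:param}. Let $g(y)=y_+^m$.

\smallskip
\emph{Step 2: Reduction to linear functionals of the data.} For $z\in L^1(I)$ put $C^*z=\int_0^1G_t(0,\cdot)z(t)\,dt$. This defines a bounded operator from $L^1(I)$ to $L^1(\Omega)$. Hence
\[
Z=\big\{z:\ \|z\|_Z:=\|t^{\alpha/2}z\|_{L^\infty(I)}+\|C^*z\|_2<\infty\big\}
\]
is a Banach space. It is continuously embedded in $L^q(I)$, since $\alpha<2/q$.

Given $z\in Z$, set $u_b=-C^*z$. For $\bar u=0$ we have $\bar y=0$, $g'(\bar y)=g''(\bar y)=0$ and $\bar p(0)=-C^*z$. So assertion (1) holds for every $z\in Z$.

Let $h$ be bounded and odd in the first coordinate, and put $y=S(h)$ and $N=(\cD g(y))(0,\cdot)$. By symmetry $Ch=0$. Thus $\cO y=-N$ and $\int_\Omega u_bh\,dx=-(z,Ch)_I=0$. Consequently
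\begin{equation}\label{eq:fdiff}
f(h)-f(0)=\tfrac12\big(\|h\|_2^2+\|N\|_I^2\big)+(z,N)_I .
\end{equation}
Note that $N$ does not depend on $z$.

\smallskip
\emph{Step 3: The perturbations.} Write $\Sigma_\rho=(-\rho,\rho)^d$. Let $L\ge2$ be a constant to be fixed in Step 6. For large $R$ define
\[
\eps=R^{-L},\qquad\gamma=R^{-4}\eps^{-\theta},\qquad h_R(x)=\gamma\,W(x/\eps,0)\,\mathbf 1_{\Sigma_R}(x/\eps).
\]
This function is odd in the first coordinate, and $\|h_R\|_\infty\le cR^{-1}\eps^{-\theta}$. Let $y$ and $N_R$ be associated with $h_R$ as in Step 2. By~\eqref{eq:comp} with $K_0=0$,
\[
|y(t)|\le e^{-tA}|h_R|\le\Xi(t):=c\,\eps^{-\theta}\min\{1,(R\eps)^dt^{-d/2}\}.
\]
If $d\ge4$, then also $|y|\le\|h_R\|_\infty\le1$ for large $R$. So $g(y)=y_+^m$ in all cases.

From $0\le g(y(s))\le\Xi(s)^{m-1}e^{-sA}|h_R|$ and $(m-1)d/2>1$ we obtain
\[
0\le N_R(t)\le\Xi(t)\int_0^\infty\Xi(s)^{m-1}\,ds\le c\,(R\eps)^2\eps^{-(m-1)\theta}\,\Xi(t).
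\]
Since $\int_0^\infty\Xi^2\,dt\le c(R\eps)^2\eps^{-2\theta}$, it follows that
\begin{equation}\label{eq:sizes}
\|h_R\|_\beta\le cR^{d/\beta}\eps^{d/\beta-\theta},\qquad\|h_R\|_2^2+\|N_R\|_I^2\le c\big(R^d\eps^{d-2\theta}+R^6\eps^{6-2m\theta}\big).
\end{equation}

\smallskip
\emph{Step 4: The profile of $N_R$.} For $0\le s\le2$, let $Y$, $Y_0$ and $U$ be the values at $(\eps\xi,\eps^2s)$ of
\[
\gamma^{-1}y,\qquad\gamma^{-1}e^{-tA}h_R,\qquad\gamma^{-m}\eps^{-2}\,\cD g(y),
\]
respectively. Then $|Y|+|Y_0|\le cR^3$ and $0\le U\le cR^{3m}$, and
\[
Y=Y_0-\gamma^{m-1}\eps^2U,\qquad\partial_sU-\Delta U=Y_+^m,\qquad U(0)=0 .
\]
On $\Sigma_R\times[0,2]$ we also have $|W|\le cR^3$ and $0\le U_0\le cR^{3m}$.

We use the following consequence of the maximum principle. If $v$ is continuous on $\overline{\Sigma_\rho}\times[0,2]$, vanishes at $s=0$, and solves $\partial_sv-\Delta v=F$ with bounded $F$, then
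\[
|v(\xi,s)|\le2\sup|F|+2\sup|v|\;e^{s-\rho}\sum_{i=1}^d\cosh\xi_i .
\]
Indeed, the last term is caloric and dominates $|v|$ on the lateral boundary.

Apply this to $Y_0-W$ with $\rho=R/2$. We get $|Y_0-W|\le cR^3e^{-R/4}$ on $\Sigma_{R/4}\times[0,2]$. On the same set, therefore,
\[
|Y_+^m-W_+^m|\le c\,e_R,\qquad e_R:=R^{6m}\big(e^{-R/4}+\eps^{2-(m-1)\theta}\big).
\]
A second application, to $U-U_0$ with $\rho=R/4$, gives
\begin{equation}\label{eq:profile}
\big|\gamma^{-m}\eps^{-2}N_R(\eps^2s)-n(s)\big|\le c\,e_R,\qquad0\le s\le2 .
\end{equation}

\smallskip
\emph{Step 5: Oscillating data.} Fix a real $\chi\in C_c^\infty(\frac12,2)$ with $\chi=1$ near $1$. By Lemma~\ref{lem:profile}, the Fourier transform of $\chi n$ is not rapidly decreasing. Hence there are $k_0>0$, a sequence of values $R\to\infty$ and phases $\varphi_R$, all independent of $L$, such that
\begin{equation}\label{eq:fourier}
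\int\chi(s)n(s)\cos(Rs+\varphi_R)\,ds\ge R^{-k_0}.
\end{equation}
From now on $R$ belongs to this sequence. Define
\[
z_R(t)=\eps^{-\alpha}\chi(t/\eps^2)\cos(Rt/\eps^2+\varphi_R).
\]
Clearly $|t^{\alpha/2}z_R|\le c$.

The spectral theorem and Proposition~\ref{prop:kernel} give, for every $j\ge0$,
\[
\|\partial_t^jG_t(0,\cdot)\|_2=\|A^je^{-tA/2}G_{t/2}(0,\cdot)\|_2\le c_j\,t^{-j-d/4}.
\]
Substituting $t=\eps^2s$ and integrating by parts $j$ times, we obtain
\[
\|C^*z_R\|_2\le c_j\,\eps^{2-\alpha-d/2}R^{-j}.
\]
For any fixed $L$ we may take $j$ so large that the right-hand side stays bounded. Thus $(z_R)$ is bounded in $Z$.

\smallskip
\emph{Step 6: Conclusion.} Since $(m-1)\theta<2$, we have $e_R=o(R^{-k_0})$ if $L$ is large enough. Then~\eqref{eq:profile} and~\eqref{eq:fourier} imply, for large $R$,
\[
(z_R,N_R)_I\ge\tfrac12R^{-4m-k_0}\,\eps^{4-\alpha-m\theta}.
\]
Together with~\eqref{eq:sizes} this yields
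\[
\frac{\|h_R\|_2^2+\|N_R\|_I^2}{(z_R,N_R)_I}\le cR^{4m+k_0}\big(R^d\eps^{d+\alpha+(m-2)\theta-4}+R^6\eps^{2+\alpha-m\theta}\big).
\]
Both exponents of $\eps$ are positive by~\eqref{eq:param}, and so is $d/\beta-\theta$. We fix $L$ so large that, in addition, this quotient and $\|h_R\|_\beta$ tend to zero.

The continuous linear functionals
\[
\Lambda_R(z)=\frac{(z,N_R)_I}{\|h_R\|_2^2+\|N_R\|_I^2}
\]
on $Z$ therefore have unbounded norms. By the uniform boundedness principle there is $z\in Z$ with $\sup_R|\Lambda_R(z)|=\infty$. After changing the sign of $z$ if necessary, $\Lambda_R(z)<-1$ along a subsequence.

For this $z$, identity~\eqref{eq:fdiff} gives $f(h_R)<f(0)$ along that subsequence. Since $h_R\to0$ in $L^\beta(\Omega)$, these controls are eventually admissible, and (2) follows. If $d\ge4$, then $\theta=0$ and $\|h_R\|_\infty\le c/R\to0$.
\end{proof}

\end{document}
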